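# Distributed optimisation with similar Hessians: the exact linear rate under limited communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as distributed SAGA save communication by letting each node use its own curvature in place of that of the others. We determine how much can be saved, for general convex losses, when the local Hessians agree up to a factor $1+\rho$. With two nodes and $R$ synchronisations, the optimal worst-case relative error in high dimension is exactly $1/((1+1/\rho)^R-1)$. A variant of distributed SAGA attains this value, and no randomised protocol beats it, even with unlimited local computation and messages of super-polynomial length. With more nodes, the optimal number of synchronisations changes by a factor of at most two. In particular, the acceleration from $\rho$ to $\sqrt\rho$ which holds for quadratics is impossible in general. It already fails for logistic regression problems of polynomial size.

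## 1 Introduction

When a training set is spread over $K$ nodes, learning amounts to minimising
$$f(w)=\frac1K\sum_{k=1}^K f_k(w),\qquad w\in\mathbb R^d,$$
where the convex loss $f_k$ is known only to node $k$. Exchanging data is much slower than computing on it, so the cost of a method is largely its number of synchronisations. This number can be reduced when the local losses resemble each other.

Resemblance has been measured in two ways. The first asks that the local Hessians differ by at most $\delta$ in operator norm, as in the analysis of DANE (Shamir et al., 2014). For $\mu$-strongly convex losses, $O((1+\sqrt{\delta/\mu})\log(1/\varepsilon))$ synchronisations then suffice (Kovalev et al., 2022). This matches the lower bound that Arjevani and Shamir (2015) proved, with quadratics, for a restricted class of methods. Under this assumption, general losses are no harder than quadratic ones.

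The second way compares the Hessians multiplicatively, which removes $\mu$ from the rate. Calauzènes and Le Roux (2017) proved that their distributed SAGA, or dSAGA, converges at rate $(1-1/K)\rho$ on quadratics whose Hessians satisfy $\|I-H_k^{-1}H_l\|\le\rho<1$. Their experiments, however, use logistic regression. They also ask how the rate depends on $K$, and they suggest accelerating the method with the catalyst of Lin et al. (2015).

For quadratics, acceleration is easy. If $H_l\preceq(1+\rho)H_k$ for all $k,l$, the average of the $H_k^{-1}$ is a preconditioner with condition number at most $1+\rho$. Chebyshev iterations then need $O(\sqrt{1+\rho}\,\log(1/\varepsilon))$ synchronisations. For other losses, the standard guarantee comes from mirror descent with one local loss as the reference function (Bauschke et al., 2017; Lu et al., 2018). For $\rho\ge1$, it gives $O(\rho\min\{K,\rho\}\log(1/\varepsilon))$ synchronisations. Hendrikx et al. (2020) accelerate this method, but their rate is guaranteed to reach the square root only asymptotically.

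We close this gap. Define
$$\mathcal E_\rho(R)=\frac1{(1+1/\rho)^R-1}.$$
We show that, with two nodes, $\mathcal E_\rho(R)$ is the minimax error after $R$ synchronisations, for every $\rho>0$ and every $R\ge1$ (Theorems 1 and 2). For any $K\ge2$, the optimal number of synchronisations is, up to rounding, within a factor of two of
$$\frac{\log(1+1/\varepsilon)}{\log(1+1/\rho)}.$$
This is of order $\rho\log(1/\varepsilon)$ for $\rho\ge1$ and small $\varepsilon$. The number of nodes therefore hardly matters, and no method can be accelerated. Up to a logarithm, the linear dependence on $\rho$ persists for logistic regression (Theorem 3).

The nearest lower bounds are due to Dragomir et al. (2022), who showed that mirror descent cannot be accelerated under relative smoothness, and to Aguirre and Ostrovskii (2026), who did so with the entropy as the reference function. Both concern methods that see the objective through a first-order oracle. They do not apply to nodes that solve their local problems exactly, as in dSAGA, or that send something other than gradients. Our lower bounds restrict only the number of bits exchanged.

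## 2 Distributed SAGA beyond quadratics

We assume that each $f_k$ is differentiable and strongly convex, and we write $g_k$ for its gradient. The strong convexity constant does not enter our rates. Throughout, $\rho>0$ and $\tau=1+\rho$. We call the losses **$\rho$-similar** if
$$\phi_{kl}=\tau f_k-f_l\quad\text{is convex for all }k,l.\tag{1}$$
For twice differentiable losses, (1) says that $I-H_k(w)^{-1}H_l(w)$ has spectral radius at most $\rho$ for all $k$, $l$ and $w$. This is the coordinate-free form of the assumption of Calauzènes and Le Roux, and it is implied by their bound on the norm. All our results refer to this form.

A **protocol** starts from a common point $w^0$ and performs $R$ synchronisations. At each one, all nodes simultaneously broadcast a message. A message may be any function of the sender's loss, the earlier messages and a shared random seed. After the last synchronisation, node 1 may compute further, and it returns a point $\hat w$.

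Let $w^*$ be the minimiser of $f$ and $f^*=f(w^*)$. We measure distances to $w^*$ by the Bregman divergences
$$D_k(w)=f_k(w^*)-f_k(w)-\langle g_k(w),w^*-w\rangle,\qquad D=\frac1K\sum_kD_k(w^0).$$
As is usual for mirror descent, we compare the error $f(\hat w)-f^*$ with $D$. For quadratics, $D=f(w^0)-f^*$.

### 2.1 Algorithm

In dSAGA, node $k$ estimates the gradient of node $l$ by $g_l(b)+g_k(w)-g_k(b)$, where the anchor $b$ is the last iterate of node $l$. Treating the loss as quadratic, dSAGA then replaces the average of the $g_k(b)$ by one gradient at the average anchor.

We skip this last simplification and make two changes. First, we use the estimate
$$g_l(b)+\tau\,[g_k(w)-g_k(b)]=\tau g_k(w)-\nabla\phi_{kl}(b).$$
By (1), this is the gradient of an upper bound on $f_l$. Each node thus minimises a sum of upper bounds built at stale points, as in MISO (Mairal, 2013). Second, we mix two anchors: the last iterate of node $l$, and the last iterate of node $k$ at which node $l$ has had time to report its gradient.

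The mixing weights are defined as follows:

- $L=1+(K-1)\tau$ and $c=\dfrac{L}{(K-1)(\tau^2-1)}$.
- $\lambda_0=0$, $\lambda_1=1$, and $\lambda_t=c(\lambda_{t-1}+\tau\lambda_{t-2})$ for $t\ge2$.
- $\alpha_1=1$, and $\alpha_t=c\lambda_{t-1}/\lambda_t\in[0,1]$ for $t\ge2$.

> **Algorithm 1: two-anchor dSAGA on node $k$**
>
> Set $w_l^{-1}=w_l^0=w^0$ for all $l$. For $t=1,\dots,R$:
>
> 1. Broadcast $w_k^{t-1}$, $g_k(w_k^{t-1})$, and $g_k(w_l^{t-2})$ for each $l\ne k$.
> 2. Compute $r_k^t=\sum_{l\ne k}\big[\alpha_t\nabla\phi_{kl}(w_l^{t-1})+(1-\alpha_t)\nabla\phi_{kl}(w_k^{t-2})\big]$.
> 3. Set $w_k^t=\arg\min_w\ Lf_k(w)-\langle r_k^t,w\rangle$.
>
> Node 1 returns $\displaystyle\hat w=\frac1{S_R}\Big(\lambda_Rw_1^R+\sum_{t=1}^{R-1}\sum_{k}\lambda_tw_k^t\Big)$, where $\displaystyle S_R=\lambda_R+K\sum_{t=1}^{R-1}\lambda_t$.

Step 2 uses only the vectors just received and gradients of $f_k$. Step 3 minimises the local loss plus a linear term, which can be done with SAGA (Defazio et al., 2014). As in the analysis of dSAGA, we run it to convergence. With two nodes, a message consists of three vectors. In general, a node sends $K+1$ vectors and evaluates $O(K)$ local gradients per synchronisation.

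## 3 Convergence Proof in the Convex Case

Let $V_{kl}(w)=\tau D_k(w)-D_l(w)$. This is the gap at $w^*$ between $\phi_{kl}$ and its tangent at $w$, so $V_{kl}\ge0$. The first lemma is the three-point inequality of mirror descent, written in terms of these gaps.

**Lemma 1 (One step).** *For every $k$ and every $t\ge1$,*
$$K\big(f(w_k^t)-f^*\big)+c\sum_{l\ne k}\big[\tau V_{kl}(w_k^t)+V_{lk}(w_k^t)\big]\le\sum_{l\ne k}\big[\alpha_tV_{kl}(w_l^{t-1})+(1-\alpha_t)V_{kl}(w_k^{t-2})\big].\tag{2}$$

*Proof.* We have $Kf=Lf_k-\sum_{l\ne k}\phi_{kl}$. Define $U$ by replacing each $\phi_{kl}$ in this expression with the average of its tangents at $w_l^{t-1}$ and $w_k^{t-2}$, weighted by $\alpha_t$ and $1-\alpha_t$. By convexity, $U\ge Kf$. Moreover, $U(w^*)-Kf^*$ equals the right-hand side of (2).

The function $U$ differs from $Lf_k$ by an affine function, and $w_k^t$ minimises it. Hence
$$U(w^*)=U(w_k^t)+LD_k(w_k^t)\ge Kf(w_k^t)+LD_k(w_k^t).$$
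Finally, $\tau V_{kl}+V_{lk}=(\tau^2-1)D_k$ for each $l\ne k$, so $LD_k=c\sum_{l\ne k}(\tau V_{kl}+V_{lk})$. ∎

The left-hand side of (2) explains the two anchors. The point $w_k^t$ provides a tangent of $\phi_{lk}$, which node $l$ can use after one synchronisation. It also provides a tangent of $\phi_{kl}$, which node $k$ can use after two. The weights are chosen so that both are used in full.

**Theorem 1 (Convergence).** *For $\rho$-similar losses, Algorithm 1 satisfies*
$$f(\hat w)-f^*\le\frac{(K-1)\rho}{S_R}\,D.$$
*The right-hand side equals $\mathcal E_\rho(R)\,D$ when $K=2$. It is at most $\mathcal E_\rho(\lfloor R/2\rfloor)\,D$ for all $K\ge2$ and $R\ge2$.*

*Proof.* Multiply (2) by $\lambda_t$. Sum over all pairs $(k,t)$ with $1\le t<R$, together with the pair $(1,R)$. For $t\ge2$, the pair $(k,t)$ contributes to the right-hand side
$$\sum_{l\ne k}\big[c\lambda_{t-1}V_{kl}(w_l^{t-1})+c\tau\lambda_{t-2}V_{kl}(w_k^{t-2})\big].$$
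The first term in the bracket appears on the left-hand side for the pair $(l,t-1)$. The second appears there for the pair $(k,t-2)$, or vanishes if $t=2$. No left-hand term is matched twice, and the unmatched gaps are nonnegative. The right-hand sides with $t=1$ add up to at most
$$\sum_k\sum_{l\ne k}V_{kl}(w^0)=K(K-1)\rho D.$$
By convexity of $f$, we obtain $KS_R\,(f(\hat w)-f^*)\le K(K-1)\rho D$.

If $K=2$, then $c=1/\rho$ and $\lambda_t+\lambda_{t-1}=(1+1/\rho)(\lambda_{t-1}+\lambda_{t-2})$. Therefore
$$S_R=\sum_{t=1}^R(\lambda_t+\lambda_{t-1})=\sum_{t=0}^{R-1}(1+1/\rho)^t=\frac{\rho}{\mathcal E_\rho(R)}.$$

For general $K$, let $\sigma_n=\lambda_1+\dots+\lambda_n$, with $\sigma_{-1}=\sigma_0=0$. Since $c(1+\tau)\ge\tau/\rho$, we have for $n\ge0$
$$\rho+\sigma_{n+1}=\tau+c(\sigma_n+\tau\sigma_{n-1})\ge\frac\tau\rho\,(\rho+\sigma_{n-1}).$$
Thus $\sigma_{R-1}\ge\rho/\mathcal E_\rho(\lfloor R/2\rfloor)$, and the claim follows from $S_R\ge K\sigma_{R-1}$. ∎

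The algorithm does not need exact real numbers. Suppose that the losses are $\mu$-strongly convex with $\beta$-Lipschitz gradients. Each iterate is then a Lipschitz function of the vectors received, so iterates and rounding errors grow at most geometrically with $t$. For fixed $K$, $R$ and $\rho$, rounding changes the final error by at most $\delta$ with a number of bits per coordinate logarithmic in $d$, $\beta$, $1/\mu$, $\max_k\|g_k(w^0)\|$ and $1/\delta$.

## 4 Optimality of the rate

Some limit on the messages is necessary, as a node could otherwise send its whole loss. We say that a protocol **uses $B$ bits** if its messages are binary strings whose lengths are fixed in advance and sum to at most $B$. We take $w^0=0$.

**Theorem 2 (Lower bound).** *Let $\rho>0$, $R\ge1$ and $\delta\in(0,1)$. There is a constant $C=C(\rho,R,\delta)$ with the following property. Let $K$ be even, $B\ge2$ and $d\ge C\log^2B$. For every randomised protocol with $R$ synchronisations that uses $B$ bits, there are $\rho$-similar losses on $\mathbb R^d$ such that $D\le1$ and*
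$$\mathbb Ef(\hat w)-f^*\ge(1-\delta)\,\mathcal E_\rho(R).$$
*These losses are infinitely differentiable and strongly convex, with Lipschitz gradients. For odd $K\ge3$, the same holds with $\mathcal E_{\rho/2}(R)$, which is at least $\mathcal E_\rho(2R)$.*

The budget $B$ may thus grow exponentially in $\sqrt d$. This is far more than is needed to exchange Hessians.

The hard losses encode a path whose steps are known alternately to two groups of nodes, as in the chain of Arjevani and Shamir (2015). To prevent the nodes from sending the chain itself, we hide it among many decoys. These lie along nearly orthogonal directions and are switched off by thresholds, a device used by Feldman (2016) in the study of generalisation. The main difficulty is that (1) forces every node to see the curvature of all the others. Lemma 3 resolves it with an arbitrarily small loss in the constants.

### 4.1 Following a path

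We call unit vectors **$\nu$-orthogonal** if their pairwise inner products are at most $\nu$ in absolute value. By Hoeffding's inequality for random signs, $n$ such vectors exist in any dimension $m\ge4\nu^{-2}\ln n$.

Let $\pi_0,\dots,\pi_R$ be independent, uniformly random maps from $\{1,\dots,M\}$ to itself. Set $v_0=1$ and $v_{j+1}=\pi_j(v_j)$. Split the nodes into two groups and give them the maps alternately, so that the group of node 1 does not hold $\pi_R$. In our instances, the loss of a node depends only on the maps held by its group.

The next lemma is a version of the pointer-chasing argument of Nisan and Wigderson (1993).

**Lemma 2 (One step per synchronisation).** *Consider a protocol with $R$ synchronisations that uses $B$ bits. Let $\mathcal V$ consist of the seed, the messages, the maps held by node 1 and $v_1,\dots,v_R$. If $b_1,\dots,b_M$ are $\nu$-orthogonal, then*
$$\mathbb E\,\big\|\mathbb E[b_{v_{R+1}}\mid\mathcal V]\big\|^2\le\nu+\frac1M+R\sqrt{\frac{B+R\ln M}{2M}}.\tag{3}$$

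*Proof.* Fix the seed. Let $Z_t$ consist of $v_1,\dots,v_t$ and the messages of the first $t$ synchronisations. Each item added to $Z_{t-1}$ to form $Z_t$ is a function of $Z_{t-1}$ and of the maps of a single group. By induction, the maps of the two groups are independent given $Z_t$.

Let $\epsilon_t$ be the expected total variation distance between the law of $v_{t+1}$ given $Z_t$ and the uniform law. We have $\epsilon_0=0$. For $t\ge1$, let $Z'$ consist of $Z_{t-1}$ and the $t$-th messages of the group holding $\pi_t$. The rest of $Z_t$, including $v_t$, is determined by $Z_{t-1}$ and the maps of the other group. Hence $\pi_t$ has the same law given $Z_t$ as given $Z'$, and $v_t$ has the same law given $Z'$ as given $Z_{t-1}$.

Let $\Delta(Z',v)\in[0,1]$ be the distance from uniform of the law of $\pi_t(v)$ given $Z'$. Then
$$\epsilon_t=\mathbb E\Delta(Z',v_t)\le\epsilon_{t-1}+\frac1M\sum_v\mathbb E\Delta(Z',v)\le\epsilon_{t-1}+\sqrt{\frac1{2M}\sum_vI(\pi_t(v);Z')},$$
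by the inequalities of Pinsker and Jensen. The $\pi_t(v)$ are independent, so the sum of mutual informations is at most the entropy of $Z'$, which is at most $B+R\ln M$. Thus $\epsilon_R$ is bounded by the last term of (3).

Let $(\omega_i)$ be the law of $v_{R+1}$ given $\mathcal V$. By conditional independence, it is also the law given $Z_R$. The result follows from $\|\sum_i\omega_ib_i\|^2\le\nu+\max_i\omega_i$ and $\mathbb E\max_i\omega_i\le1/M+\epsilon_R$. ∎

### 4.2 Hiding a direction

Fix unit vectors $b_1,\dots,b_M\in\mathbb R^m$. For $z=(s,y)\in\mathbb R\times\mathbb R^m$, define
$$\bar p_i(z)=\max\{s,\|y\|\}-\langle b_i,y\rangle,\qquad\bar q(z)=\max\{s,\|y\|\}+\max_j\big(-\langle b_j,y\rangle\big)_+.$$
For $s>0$, the function $\bar p_i$ vanishes at $y=sb_i$, so it rewards the direction $b_i$. The function $\bar q$ does not depend on $i$, yet $\bar q-\bar p_i$ is convex and nonnegative.

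We need versions of these functions which vanish near the origin. A plain threshold would create curvature at a place that depends on $i$. We avoid this by switching the functions on slowly, over many scales.

**Lemma 3 (Slow truncation).** *For every $\eta\in(0,1)$, there is an $r\in(0,\eta)$, depending only on $\eta$, for which the following holds. There are nonnegative, convex, infinitely differentiable functions $Q,P_1,\dots,P_M$ such that*

1. *$Q-P_i$ is convex for every $i$;*
2. *$Q(z)=P_i(z)=0$ whenever $\|z\|\le r$;*
3. *$|Q(z)-\bar q(z)|$ and $|P_i(z)-\bar p_i(z)|$ are at most $20\eta(1+\|z\|)$.*

*Their Hessians are bounded by a polynomial in $m$ and $1/r$.*

*Proof.* Let $p=\bar p_i+\eta\|z\|$ and $q=\bar q+\eta\|z\|$. These functions are convex, positively homogeneous and $3$-Lipschitz. The difference $q-p$ is convex, and
$$\eta\|z\|\le p\le q\le3\|z\|.$$
Set $\Lambda=72/\eta^4$ and write $[x]_0^a$ for the projection of $x$ onto $[0,a]$. Define convex nondecreasing functions on $[0,\infty)$ by $\Psi(0)=\Phi(0)=0$ and
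$$\Psi'(x)=\Big[1+\frac{\ln(x/\eta)}\Lambda\Big]_0^1,\qquad\Phi'(x)=(1+\eta)\Big[1+\eta+\frac{\ln(x/\eta)}\Lambda\Big]_0^{1+2\eta}.$$

We claim that $F=\Phi(q)-\Psi(p)$ is convex. Restrict $F$ to a line with direction $\xi$, and denote derivatives along the line by dots. Since $\Phi'$ and $\Psi'$ are Lipschitz and piecewise smooth, we have, in the sense of measures,
$$\ddot F=\Phi''(q)\,\dot q^2-\Psi''(p)\,\dot p^2+\Phi'(q)\,\ddot q-\Psi'(p)\,\ddot p.$$
Here $\ddot q\ge\ddot p\ge0$ and $\Phi'(q)\ge\Psi'(p)$. Hence $\ddot F\ge0$ outside the open set where $\eta e^{-\Lambda}<p<\eta$.

On that set, $p\le q\le3p/\eta<3$. As $\ln(3/\eta)\le\eta\Lambda$, neither projection is active. Therefore
$$\Psi''(p)=\frac1{\Lambda p},\qquad\Phi''(q)=\frac{1+\eta}{\Lambda q},\qquad\Phi'(q)\ge\Psi'(p)+\eta.$$
At the current point $z$, write $\xi=az+\xi_\perp$ with $\xi_\perp$ orthogonal to $z$. The term $\eta\|z\|$ in $p$ gives $\ddot p\ge\eta\|\xi_\perp\|^2/\|z\|$, so
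$$\ddot F\ge\frac1\Lambda\Big[(1+\eta)\frac{\dot q^2}q-\frac{\dot p^2}p\Big]+\eta^2\frac{\|\xi_\perp\|^2}{\|z\|}.\tag{4}$$
Every subgradient of $p$ at $z$ has norm at most $3$ and, by homogeneity, inner product $p$ with $z$. Thus $|\dot p-ap|\le3\|\xi_\perp\|$, and likewise $|\dot q-aq|\le3\|\xi_\perp\|$. Since $p\le q$, it follows that $|\dot p-(p/q)\dot q|\le6\|\xi_\perp\|$. Young's inequality then gives
$$\frac{\dot p^2}p\le(1+\eta)\frac{p\,\dot q^2}{q^2}+\frac2\eta\cdot\frac{36\|\xi_\perp\|^2}p\le(1+\eta)\frac{\dot q^2}q+\frac{72\|\xi_\perp\|^2}{\eta^2\|z\|}.$$
With our choice of $\Lambda$, the right-hand side of (4) is nonnegative. The claim follows.

Let $r=\eta e^{-2\Lambda}/6$. The functions $\Phi(q)$ and $\Psi(p)$ are nonnegative, convex and $18$-Lipschitz, and they vanish for $\|z\|\le2r$. Since
$$x-\eta\le\Psi(x)\le\Phi(x)\le(1+5\eta)x,$$
they are within $16\eta(1+\|z\|)$ of $\bar q$ and $\bar p_i$ respectively.

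Define $Q$ and $P_i$ by convolving $\Phi(q)$ and $\Psi(p)$ with the same product of smooth one-dimensional densities, scaled to be supported in the ball of radius $r$. Convolution preserves the convexity of both functions and of their difference. It changes their values by at most $18r\le3\eta$, and it gives the stated smoothness. ∎

### 4.3 Proof of the lower bound

We first prove Theorem 2 for even $K$, with two groups of equal size. Let $\theta=\rho/(1+\rho)$, so that $\mathcal E_\rho(R)=\theta^R/(1-\theta^R)$.

**Parameters.** Let $\mu\in(0,1)$ be a small number, to be fixed at the end. Set $\eta=\mu/(40R)$, take $r$ from Lemma 3, and set $\nu=\min\{\mu^2,r/(2R+2)\}$. Take $M=\lceil C_1B\rceil$, where $C_1=C_1(R,\mu)$ is large enough to make the right-hand side of (3) at most $2\mu^2$.

Consider the words $u$ of length $|u|\le R$ over $\{1,\dots,M\}$, including the empty word. Give them $\nu$-orthogonal vectors $e_u\in\mathbb R^m$, with $m=O(\nu^{-2}R\log M)$. Let $b_i$ be the vector of the one-letter word $i$, and apply Lemma 3 to these $b_i$.

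The parameter $w$ is an $m\times m$ matrix, with the Frobenius norm. For fixed $R$ and $\mu$, we have $m^2=O(\log^2B)$. If $d$ is larger, the extra coordinates appear only in the term $\frac\mu2\|w\|^2$ below. Writing $ui$ for the word $u$ followed by the letter $i$, define the linear maps
$$y_u(w)=we_u,\qquad s_{ui}(w)=\langle b_i,y_u(w)\rangle,\qquad z_u=(s_u,y_u).$$
The last is defined for $1\le|u|\le R$ and satisfies $\|z_u\|\le2\|w\|$. If $u$ has length $j$ and last letter $i$, let $\pi(u)=\pi_j(i)$. The **path** consists of the words $u_j=v_1\cdots v_j$ for $0\le j\le R+1$.

**The losses.** Let $\chi\ge0$ be a smooth convex function with bounded second derivative, which vanishes on $(-\infty,1+\mu]$ and satisfies $\chi(1+2\mu)>1/(2\mu)$. The losses are sums of the following terms.

- Every node has $\frac\mu2\|w\|^2+\sum_{|u|=1}\chi(s_u)$.
- The nodes holding $\pi_0$ have the linear term $-2s_{u_1}$.
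- For each word $u$ of length $j\in\{1,\dots,R\}$, the nodes holding $\pi_j$ have $\big(Q+(\tau^2-1)P_{\pi(u)}\big)(z_u)$ and the other nodes have $\tau Q(z_u)$. Both are multiplied by $2\theta^{j-1}/(\tau(\tau+1))$.

Each loss depends only on the maps of its group. The losses are $\rho$-similar, because
$$\tau\big(Q+(\tau^2-1)P_i\big)-\tau Q=\tau(\tau^2-1)P_i\quad\text{and}\quad\tau\cdot\tau Q-\big(Q+(\tau^2-1)P_i\big)=(\tau^2-1)(Q-P_i)$$
are both convex. Their average is
$$f(w)=-s_{u_1}+\sum_{1\le|u|\le R}\theta^{|u|-1}G_u+\sum_{|u|=1}\chi(s_u)+\frac\mu2\|w\|^2,\qquad G_u=\big((1-\theta)Q+\theta P_{\pi(u)}\big)(z_u)\ge0.\tag{5}$$

**The protocol makes almost no progress.** We have $\bar q\ge s$ and $\bar p_i\ge s-\langle b_i,y\rangle$. On the path, Lemma 3 therefore gives
$$G_{u_j}\ge s_{u_j}-\theta s_{u_{j+1}}-20\eta(1+2\|w\|).$$
Drop from (5) the terms in $\chi$ and the $G_u$ off the path. The remaining sum telescopes, and
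$$f(w)\ge-\theta^Rs_{u_{R+1}}-\frac\mu2-\mu\|w\|+\frac\mu2\|w\|^2\ge-\theta^R\langle b_{v_{R+1}},we_{u_R}\rangle+\frac\mu4\|w\|^2-2\mu.$$
Both $\hat w$ and $u_R$ are determined by $\mathcal V$. We condition on $\mathcal V$, minimise over $w$ and apply Lemma 2 to obtain
$$\mathbb Ef(\hat w)\ge-\frac1\mu\,\mathbb E\big\|\mathbb E[b_{v_{R+1}}\mid\mathcal V]\big\|^2-2\mu\ge-4\mu.\tag{6}$$

**Following the whole path gains about $\theta^R$.** Let $w^\circ=\sum_{j=0}^Rb_{v_{j+1}}e_{u_j}^\top$. By near orthogonality, $z_u(w^\circ)$ is within $2(R+1)\nu\le r$ of $(1,b_{v_{j+1}})$ if $u=u_j$, and within the same distance of $0$ if $u$ is off the path. At $w^\circ$, the $G_u$ off the path and all the terms in $\chi$ therefore vanish.

We have $\bar p_i(1,b_i)=0$ and $\bar q(1,b_i)\le1+\nu$, and both functions are $2$-Lipschitz. Hence
$$G_{u_j}(w^\circ)\le1-\theta+\nu+2r+60\eta\le1-\theta+2\mu/R.$$
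Also, $s_{u_1}(w^\circ)\ge1-\mu$ and $\|w^\circ\|\le R+1$. Since $\sum_{j=1}^R\theta^{j-1}(1-\theta)=1-\theta^R$, we get
$$f^*\le f(w^\circ)\le-\theta^R+C_2\mu,\qquad C_2=3+(R+1)^2/2.\tag{7}$$

**The initial distance is at most about $1-\theta^R$.** Near the origin, $f(w)=-s_{u_1}(w)+\frac\mu2\|w\|^2$. Thus $f(0)=0$ and $D=f^*+s_{u_1}(w^*)$. By (5),
$$0\ge f^*\ge\chi(s_{u_1}(w^*))-\|w^*\|+\frac\mu2\|w^*\|^2\ge\chi(s_{u_1}(w^*))-\frac1{2\mu}.$$
This forces $s_{u_1}(w^*)\le1+2\mu$. With (7), it gives
$$D\le\bar D:=1-\theta^R+(C_2+2)\mu.$$

**Combining the bounds.** Divide all the losses by the fixed constant $\bar D$, so that $D\le1$. Inequality (6) holds for every protocol, so it also covers a protocol run on the rescaled losses. By (6) and (7), the error averaged over the maps and the seed is at least
$$\frac{\theta^R-(C_2+4)\mu}{1-\theta^R+(C_2+2)\mu}.$$
Some fixed choice of the maps has at least this expected error. As $\mu\to0$, the ratio tends to $\mathcal E_\rho(R)$. Choosing $\mu$ in terms of $\rho$, $R$ and $\delta$ proves the theorem for even $K$.

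For odd $K$, use groups of sizes $(K\pm1)/2$. If a fraction $x\ge1/3$ of the nodes holds $\pi_j$, give them $Q+(\gamma^2-1)P_{\pi(u)}$ and give the others $\gamma Q$, where $\gamma\in[1,\tau]$. These terms are still $\rho$-similar. In their average, the ratio of the coefficient of $P_{\pi(u)}$ to that of $Q$ is
$$\frac{x(\gamma^2-1)}{x+(1-x)\gamma}.$$
This ratio is $0$ at $\gamma=1$ and at least $(\tau^2-1)/(1+2\tau)\ge\rho/2$ at $\gamma=\tau$. Choose $\gamma$ so that it equals $\rho/2$. After rescaling each level and the linear term, we recover (5) with $\rho/2$ in place of $\rho$ in the definition of $\theta$. The rest of the proof is unchanged. Finally, $\mathcal E_{\rho/2}(R)\ge\mathcal E_\rho(2R)$ because $1+2/\rho\le(1+1/\rho)^2$. ∎

For fixed $K$, $\rho$, $R$ and $\delta$, these instances have condition number polynomial in $B$. Algorithm 1 therefore runs on them with $O(d\log B)$ bits, which is well within the budget when $B$ is large and $d$ is of order $\log^2B$. For two nodes, the upper and lower bounds thus meet in the same model.

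The difference from quadratics is also visible for small $\rho$. On two quadratics, after diagonalising both Hessians, the lemma of Calauzènes and Le Roux gives the rate $\rho^2/4$ for the excess loss. For general losses, the best possible rate is $\rho/(1+\rho)$.

### 4.4 Logistic regression of polynomial size

The constant $C$ in Theorem 2 is very large. That theorem alone would leave room for an accelerated method whose cost has extra factors logarithmic in the dimension or the condition number. We now exclude this as well.

We use weighted logistic regression with offsets:
$$f_k(w)=\sum_{i=1}^N\omega_{k,i}\log\big(1+e^{\langle x_i,w\rangle+o_i}\big)+\frac\mu2\|w\|^2.\tag{8}$$
Both nodes have the same examples. If their weights satisfy $\omega_{l,i}\le\tau\omega_{k,i}$ for all $k,l,i$, the losses are $\rho$-similar.

**Theorem 3 (Logistic regression).** *Let $K=2$ and $\rho,B\ge2$, and suppose that*
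$$R+1\le\frac{\rho}{900\log_2(\rho B)}.$$
*There is a dimension $d=O(\rho^4\log(\rho B))$ in which the following holds. For every randomised protocol with $R$ synchronisations that uses $B$ bits, there are $\rho$-similar losses of the form (8), with $N$ and the condition number polynomial in $\rho B$, such that*
$$\mathbb Ef(\hat w)-f^*\ge0.9\,\big(f(0)-f^*\big).$$

*Proof.* Let $\ell=\lceil\log_2(\rho^8B)\rceil$, $M=2^\ell$, $T=(R+1)\ell$ and $\nu=\rho^{-2}$. The assumption gives $\rho\ge900$ and $T+1\le\rho/100$. It also gives $B+R\ln M\le\rho^2B$, so the right-hand side of (3) is at most $2\rho^{-2}$.

We spell out the path one bit at a time. Identify $\{1,\dots,M\}$ with $\{0,1\}^\ell$. Build a directed graph with vertices $(j,v,\sigma)$, where $0\le j\le R$, $v\in\{0,1\}^\ell$ and $\sigma$ is a binary string of length less than $\ell$. Add terminal vertices $(R+1,v,\emptyset)$. Each non-terminal vertex has two outgoing edges, which append $0$ or $1$ to $\sigma$. If the resulting string $\sigma'$ has length $\ell$, the edge leads to $(j+1,\sigma',\emptyset)$.

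At $(j,v,\sigma)$, mark the edge which appends bit number $|\sigma|+1$ of $\pi_j(v)$, and assign it to the node holding $\pi_j$. The marked edges lead from $n_0=(0,v_0,\emptyset)$ along a path $n_0,\dots,n_T$, which ends at $(R+1,v_{R+1},\emptyset)$.

There are at most $(R+2)M^2$ vertices, so they can be given $\nu$-orthogonal vectors $a_n$ in dimension $O(\rho^4\log(\rho B))$. For an edge $e$ from $n$ to $n'$, let $h_e(w)=(\langle a_n-a_{n'},w\rangle-1/\rho)_+$. Consider first the hinge losses
$$f_k(w)=\big(1-\langle a_{n_0},w\rangle\big)_++\frac2\rho\sum_{\text{all }e}h_e(w)+2\sum_{e\text{ assigned to }k}h_e(w)+\frac{\|w\|^2}{2\rho}.$$
The weights of each term on the two nodes differ by a factor of at most $1+\rho$, and $f(0)=1$.

Let $w^\circ=\sum_{i=0}^Ta_{n_i}$. Each $\langle a_n,w^\circ\rangle$ is within $(T+1)\nu\le1/(100\rho)$ of $1$ if $n$ is on the path, and of $0$ otherwise. Thus $h_e(w^\circ)$ vanishes except on the $T$ unmarked edges leaving the path, where it is at most $1$. As $\|w^\circ\|^2\le2(T+1)$,
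$$f(w^\circ)\le\frac1\rho+\frac{2T}\rho+\frac{T+1}\rho\le0.03.$$

For any $w$, keeping only the first term, the edges of the path and the regulariser gives
$$f(w)\ge1-\frac T\rho-\langle a_{n_T},w\rangle+\frac{\|w\|^2}{2\rho}.$$
Apply Lemma 2 to the vectors of the terminal vertices. For the output of any protocol whose inputs are determined by the maps,
$$\mathbb Ef(\hat w)\ge1-\frac T\rho-\frac\rho2\cdot\frac2{\rho^2}\ge0.99.$$

Finally, replace every $(x)_+$ by $\beta^{-1}\log(1+e^{\beta x})$, which lies between $(x)_+$ and $(x)_++1/\beta$. Take $\beta$ to be $100$ times the total weight of the hinge terms in $f$, a number which does not depend on the maps. The losses now have the form (8) and remain $\rho$-similar. Their size and condition number are polynomial in $\rho B$.

This replacement increases $f$ by between $0$ and $0.01$ everywhere. Hence $f^*\le0.04$, $f(0)\le1.01$ and $\mathbb Ef(\hat w)\ge0.99$. On average over the maps, the difference $f(\hat w)-f^*-0.9(f(0)-f^*)$ therefore has positive expect\-ation, and so it does for some fixed choice of the maps. ∎

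Taking $B$ to be any fixed power of $\rho$, we see that $\Omega(\rho/\log\rho)$ synchronisations are needed merely to remove a tenth of the initial error. No protocol with messages of length polynomial in $d$ can therefore guarantee $\sqrt\rho$ synchronisations, even up to factors polylogarithmic in $d$, $N$, $1/\varepsilon$ and the condition number.

## 5 Conclusion

We have determined what multiplicative similarity of the local Hessians is worth for general convex losses. With two nodes, the minimax error is $1/((1+1/\rho)^R-1)$, and a variant of dSAGA attains it with three vectors per message. Longer messages, randomisation and additional local computation do not improve it. Unlike additive similarity, this assumption separates quadratic losses from general ones by a factor of order $\sqrt\rho$ in the number of synchronisations.

Three questions are left open. For $K>2$, our bounds on the number of synchronisations differ by a factor of two when $K$ is even and four when it is odd. We do not know whether the logarithm in Theorem 3 is necessary. Finally, Algorithm 1 needs the value of $\rho$ and solves its local problems exactly, and it would be useful to find the least amount of local work which preserves its rate.
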